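\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eref}{\mathbb{E}_{\mathsf{ref}}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\pipes}{\widehat{\pi}_{\mathtt{Pes}}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\mainalg}{\texttt{InferenceTimePessimism}}

\title{Does Pessimism Need Concentration?\\
Symmetry and a Short Proof for Inference-Time Alignment}
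\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Inference-time pessimism} selects a language model's response by rejection
sampling against a reward threshold estimated from samples.
\citet{huang2025best} proved that it attains optimal regret under an imperfect
reward model and keeps this guarantee as the sample size grows. Their proof
combines convex duality, uniform concentration, and a total variation analysis
of rejection sampling. We give a short proof that needs none of these tools and
invokes no outside result. It has two ingredients:
\begin{enumerate}
\item Completing a square bounds the regret at \emph{every} threshold in terms
of one number, the normalizing mass.
\item A symmetry identity controls this mass at the estimated threshold.
\end{enumerate}
The algorithm is unchanged. The bound holds for every sample size, has explicit
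constants, and implies the original theorem in full.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Inference-time alignment} improves a fixed language model by drawing
several responses and choosing among them with a reward model. Choosing the
top-scoring response can backfire, because a larger sample exposes more of the
reward model's mistakes \citep{gao2023scaling}. \citet{huang2025best} introduced
\mainalg{} to avoid this effect. The algorithm estimates a reward threshold from
one batch of responses. It then accepts fresh responses with probability
proportional to their excess over the threshold. Their main result
(Theorem~4.1) shows that its regret is optimal up to constants.

The algorithm takes three lines to state, while its analysis takes several
pages. Much of that analysis shows that the estimated threshold is accurate with
high probability, and that an accurate threshold gives a policy which solves a
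regularized optimization problem. Regret, however, is an expectation. This
suggests a question: \emph{can we average over the estimated threshold directly,
without first showing that it is accurate?}

\subsection{Contributions}

We show that we can. The resulting proof occupies about a page and a half
(Appendix~\ref{app:proofs}).

\paragraph{A guarantee for every sample size (Section~\ref{sec:guarantee}).}
We bound the regret for all sample sizes and all regularization parameters. The
guarantee of \citet{huang2025best} is a special case, and our sufficient sample
size does not depend on the reward model's error.

\paragraph{An elementary analysis (Section~\ref{sec:overview}).}
The regret at a given threshold is controlled by a pointwise inequality between
real numbers. The randomness of the threshold is handled by one observation: if
$n$ exchangeable terms sum to $s$, each contributes $s/n$ on average.

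\subsection{Related Work}

The algorithm and the theorem are due to \citet{huang2025best}, whose proof is
the only one of this theorem that we know. They build on the analysis of
approximate rejection sampling by \citet{block2023sample}, and on
\citet{huang2024correcting}, who showed that a $\chi^2$ penalty can absorb the
reward model's error. Lemma~\ref{lem:square} is a pointwise form of that idea.

Later work treats variants of the problem. \citet{jain2026privacy} analyze a
differentially private version of the algorithm. Their stated bound has an
additional term of order $R_{\max}/\sqrt N$, so it does not recover the theorem
considered here. \citet{hsu2026tails} relate the regret of reweighting rules to
the tail of the reward distribution, \citet{wachi2026safety} combine pessimism
with a safety filter, and \citet{sriraman2026revisiting} study win rate in place
of expected reward.

Our use of symmetry comes from conformal prediction. The first half of
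Lemma~\ref{lem:symmetry} is the argument behind conformal risk control
\citep[Theorem~1]{angelopoulos2024conformal}. The second half adds observations
one at a time, in the spirit of the classical proofs that record indicators
\citep{renyi1962} and online conformal $p$-values \citep{vovk2005} are
independent. To our knowledge, its recursion for the rejection probability, and
the use of either half to analyze this algorithm, are new.

\section{A Framework for Inference-Time Alignment}
\label{sec:framework}

We work in the setting of \citet{huang2025best}. The prompt $x$ is fixed
throughout, and we drop it from the notation. A \emph{policy} is a distribution
on the response space $\mathcal Y$. The algorithm can sample from a \emph{base
policy} $\piref$ and evaluate a \emph{reward model} $\rhat:\mathcal Y\to[0,R]$,
where $R=R_{\max}$. It does not observe the \emph{true reward}
$\rstar:\mathcal Y\to[0,R]$. Given any comparator policy $\pistar$, the regret of
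a policy $\pi$ is
\[
\Reg(\pi):=\E_{y\sim\pistar}[\rstar(y)]-\E_{y\sim\pi}[\rstar(y)].
\]
Note that $\Reg(\pi)\le R$ for every $\pi$.

\paragraph{Reward error and coverage.}
Write $\Eref$ for expectation over $y\sim\piref$, and let $\rho:=\pistar/\piref$.
The reward model's error and the coverage coefficient are
\[
\eps^2:=\Eref\big[(\rhat-\rstar)^2\big]
\qquad\text{and}\qquad
C:=\E_{y\sim\pistar}[\rho(y)]=\Eref[\rho^2]\ge 1 .
\]
These are $\eps^2_{\mathtt{RM}}(x)$ and $\mathcal C^{\pistar}(x)$ in the notation
of \citet{huang2025best}. We assume that $\pistar\ll\piref$ and $C<\infty$, since
otherwise the bounds are vacuous.

\paragraph{Additional notation.}
We write $z_+:=\max\{z,0\}$, and $f\lesssim g$ means that $f\le cg$ for an
absolute constant $c$. Logarithms are natural. For a threshold
$\lambda\in\mathbb R$, define the \emph{normalizing mass} $Z_\lambda$ and, when
$Z_\lambda>0$, the policy $\pi_\lambda$ by
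\[
Z_\lambda:=\Eref\big[(\rhat-\lambda)_+\big],
\qquad
\pi_\lambda(y):=\piref(y)\cdot\frac{(\rhat(y)-\lambda)_+}{Z_\lambda}.
\]

\section{A Short Analysis of Inference-Time Pessimism}
\label{sec:algorithm}

We recall the algorithm, state the guarantee, and then outline the proof.

\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{\mainalg{} \citep{huang2025best}}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{input:} base policy $\piref$, reward model $\rhat$, sample size
$N\ge1$, regularization parameter $\beta>0$.
\State Draw $y_1,\dots,y_N\sim\piref$ independently, and find $\lhat$ with
$\sum_{i=1}^N(\rhat(y_i)-\lhat)_+=N\beta$.
\State Repeat up to $N$ times: draw a fresh $y\sim\piref$, and \textbf{return} it
with probability $(\rhat(y)-\lhat)_+/(R-\lhat)$.
\State If no response was accepted, \textbf{return} a fresh draw from $\piref$.
\end{algorithmic}
\end{algorithm}

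The sum in Line~1 is continuous in the threshold, decreases from $\infty$ to
$0$, and is strictly decreasing wherever it is positive. Hence $\lhat$ exists, is
unique, and lies strictly below the largest sampled reward. Line~2 is rejection
sampling \citep{vonneumann1951}. \citet{huang2025best} write its acceptance
probability as $\min\{w(y)/M,1\}$, with $w=\beta^{-1}(\rhat-\lhat)_+$ and
$M=\beta^{-1}(R-\lhat)$, which is the same quantity. We write $\pipes$ for the
law of the output.

\subsection{Theoretical Guarantees}
\label{sec:guarantee}

\begin{theorem}[Guarantee for \mainalg]
\label{thm:main}
For every comparator $\pistar$, every $\beta>0$, and every $N\ge1$,
\begin{equation}
\label{eq:all}
\Reg(\pipes)\le\frac{\eps^2}{\beta}
+\frac C2\Big(\beta+\frac{R}{N+1}\Big)
+R\exp\Big(-\frac{N\beta}{2(R+\beta)}\Big).
\end{equation}
In particular, whenever $N\ge3\frac R\beta\log\frac R\beta$,
\begin{equation}
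\label{eq:clean}
\Reg(\pipes)\le\frac{\eps^2}{\beta}+2\beta C.
\end{equation}
\end{theorem}

The terms in Eq.~\eqref{eq:all} account for overoptimization, regularization
bias, and the chance that every trial is rejected. The right-hand side decreases
with $N$.

\paragraph{Recovering the original theorem.}
Theorem~4.1 of \citet{huang2025best} makes two assertions.
\begin{enumerate}
\item If $\beta>0$, $\eps^2\in(0,1]$, and
$N\ge c\frac R\beta\log\frac{R}{\beta\eps}$ for a large enough absolute constant
$c$, then $\Reg(\pipes)\lesssim\sqrt{C\eps^2}+\beta C+\eps^2/\beta$.
\item If $\beta\asymp\eps/\sqrt C$ and $N\ge\widetilde\Omega(R\sqrt C/\eps)$,
then $\Reg(\pipes)\lesssim\sqrt{C\eps^2}$.
\end{enumerate}
Since $\eps\le1$, we have $\log\frac R{\beta\eps}\ge\log\frac R\beta$, so
Eq.~\eqref{eq:clean} gives the first assertion with $c=3$. For the second, take
$\beta=\kappa\eps/\sqrt C$ for a constant $\kappa>0$. Then Eq.~\eqref{eq:clean}
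gives $\Reg(\pipes)\le(\kappa^{-1}+2\kappa)\sqrt{C\eps^2}$ once
$N\ge3\frac{R\sqrt C}{\kappa\eps}\log\frac{R\sqrt C}{\kappa\eps}$.

\subsection{Overview of Analysis}
\label{sec:overview}

At any threshold, completing a square shows that
$\Reg(\pi_\lambda)\le\eps^2/(2Z_\lambda)+CZ_\lambda/2$
(Lemma~\ref{lem:square}). It remains to show that the random mass $Z:=Z_{\lhat}$
behaves like $\beta$ on average.

The term linear in $Z$ needs only a bound on $\E[Z]$. The term in $1/Z$ looks
harder, since $Z$ can be very small. But it is incurred only if the sampler
accepts, and a small $Z$ makes acceptance unlikely. With $B:=R+\beta$, the
relevant quantity is
\begin{equation}
\label{eq:geometric}
\frac{1-(1-Z/B)^N}{Z}=\frac1B\sum_{k=0}^{N-1}(1-Z/B)^k ,
\end{equation}
a polynomial in $Z$. So the moments of $1-Z/B$ control both overoptimization and
the failure of the sampler.

We bound $\E[Z]$ and these moments by the same move (Lemma~\ref{lem:symmetry}).
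We express the mass using one fresh sample, add that sample to the batch that
defines the threshold, and use symmetry. Table~\ref{tab:compare} compares this
route with the original one.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.48\linewidth}p{0.25\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{huang2025best}} & \textbf{This paper}\\
\midrule
Fixed threshold & Strong duality and KKT conditions, a sensitivity lemma, and
two changes of measure & One completed square\\[2pt]
Estimated threshold & Bernstein's inequality, a union bound over a grid of
thresholds, and a high-probability event & One symmetry identity\\[2pt]
Sampler & A total variation bound for approximate rejection sampling & A
geometric sum\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Choice of fallback]
The proof uses nothing about Line~3 of Algorithm~\ref{alg:main}. The theorem
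therefore holds for any fallback response, including the Best-of-$N$ response.
\end{remark}

\section{Conclusion}

The optimal regret of inference-time pessimism follows from a quadratic
inequality and the symmetry of the sample. Two directions remain.
\begin{itemize}
\item \emph{Reusing samples.} Like the original theorem, ours concerns rejection
sampling from a fresh batch. The experiments of \citet{huang2025best} use one
batch for both phases, and it would be useful to have an equally short analysis
of that version.
\item \emph{Removing the logarithm.} The logarithm in our sample size comes only
from the last term of Eq.~\eqref{eq:all}, which charges the fallback the largest
possible regret. A closer analysis of a well-chosen fallback may remove it.
\end{itemize}

\newpage
\appendix

\section{Proofs from Section~\ref*{sec:algorithm}}
\label{app:proofs}

Throughout, $B:=R+\beta$ and $Z:=Z_{\lhat}$. Line~1 of Algorithm~\ref{alg:main}
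gives $N\beta\ge\sum_i(\rhat(y_i)-\lhat)\ge-N\lhat$, so $\lhat\ge-\beta$. Also,
$\lhat$ lies strictly below the largest sampled reward, and hence almost surely
below the essential supremum of $\rhat$ under $\piref$. Therefore
$0<Z\le R-\lhat\le B$.

\subsection{Proof of Theorem~\ref*{thm:main}}

\begin{proof}
Condition on $\lhat$. The trials in Line~2 are independent, each accepts with
probability $Z/(R-\lhat)\ge Z/B$, and an accepted response has law
$\pi_{\lhat}$. Thus, with $q:=(1-Z/B)^N$, the output has law
$(1-q)\pi_{\lhat}+q\nu$ for some policy $\nu$. By Lemma~\ref{lem:square},
$\Reg(\nu)\le R$, and Eq.~\eqref{eq:geometric}, its regret is at most
\[
(1-q)\Big(\frac{\eps^2}{2Z}+\frac{CZ}{2}\Big)+qR
\;\le\;
\frac{\eps^2}{2B}\sum_{k=0}^{N-1}\Big(1-\frac ZB\Big)^k
+\frac{CZ}{2}+R\Big(1-\frac ZB\Big)^N .
\]
Now take expectations and apply Lemma~\ref{lem:symmetry}. The sum has
expectation at most $\sum_{k\ge0}(1-\frac\beta{2B})^k=2B/\beta$, and the last
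term has expectation at most $Re^{-N\beta/(2B)}$. This proves
Eq.~\eqref{eq:all}.

For Eq.~\eqref{eq:clean}, if $\beta>R/2$ then $\Reg(\pipes)\le R\le2\beta C$.
Otherwise $2B\le3R$, and $N\ge3\frac R\beta\log\frac R\beta\ge\frac{2R}\beta$. So
the last two terms of Eq.~\eqref{eq:all} are at most $\frac34\beta C$ and
$\beta\le\beta C$, respectively.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}[Regret at any threshold]
\label{lem:square}
If $Z_\lambda>0$, then
$\displaystyle\Reg(\pi_\lambda)\le\frac{\eps^2}{2Z_\lambda}+\frac{CZ_\lambda}{2}$.
\end{lemma}

\begin{proof}
Let $p:=(\rhat-\lambda)_+/Z_\lambda$ be the density of $\pi_\lambda$ with respect
to $\piref$, and let $d:=\rho-p$. Since $\Eref[d]=0$, we have
$\Reg(\pi_\lambda)=\Eref[d\,(\rstar-\lambda)]$. At every response,
\[
d\,(\rhat-\lambda)\le d\,(\rhat-\lambda)_+=Z_\lambda\,d\,(\rho-d),
\]
because wherever $\rhat<\lambda$ we have $p=0$, and so $d\ge0$. Add
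$d\,(\rstar-\rhat)$ to both sides and complete the square in $d$:
\[
d\,(\rstar-\lambda)
\le d\,(\rstar-\rhat+Z_\lambda\rho)-Z_\lambda d^2
\le\frac{(\rstar-\rhat+Z_\lambda\rho)^2}{4Z_\lambda}
\le\frac{(\rstar-\rhat)^2}{2Z_\lambda}+\frac{Z_\lambda\rho^2}{2}.
\]
Taking $\Eref$ gives the result.
\end{proof}

\begin{lemma}[Moments of the normalizing mass]
\label{lem:symmetry}
We have
\[
\E[Z]\le\beta+\frac R{N+1}
\qquad\text{and}\qquad
\E\Big[\Big(1-\frac ZB\Big)^k\Big]\le\Big(1-\frac\beta{2B}\Big)^k
\quad\text{for }k=0,\dots,N.
\]
\end{lemma}

\begin{proof}
Extend the rewards $r_i:=\rhat(y_i)$ of Line~1 to an i.i.d.\ sequence
$r_1,r_2,\dots$. For $s>0$, let $\lambda_{n,s}$ be the unique solution of
$\sum_{i=1}^n(r_i-\lambda)_+=s$, so that $\lhat=\lambda_{N,N\beta}$. Whenever
$f(\lambda_{n,s})$ is bounded,
\begin{equation}
\label{eq:symmetry}
\E\big[(r_n-\lambda_{n,s})_+\,f(\lambda_{n,s})\big]
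=\frac sn\,\E\big[f(\lambda_{n,s})\big].
\end{equation}
Indeed, $\lambda_{n,s}$ is symmetric in $r_1,\dots,r_n$, so the left-hand side is
unchanged if the explicit $r_n$ is replaced by any $r_i$ with $i\le n$. Averaging
over $i$ gives Eq.~\eqref{eq:symmetry}.

\emph{First bound.} Since $\sum_{i=1}^{N+1}(r_i-\lhat)_+\le N\beta+B$, we have
$\lhat\ge\lambda_{N+1,N\beta+B}$. By the independence of $r_{N+1}$ and $\lhat$,
and Eq.~\eqref{eq:symmetry} with $f=1$,
\[
\E[Z]=\E\big[(r_{N+1}-\lhat)_+\big]
\le\E\big[(r_{N+1}-\lambda_{N+1,N\beta+B})_+\big]
=\frac{N\beta+B}{N+1}=\beta+\frac R{N+1}.
\]

\emph{Second bound.} Write $\lambda_n:=\lambda_{n,N\beta}$ and
$a_n:=1-Z_{\lambda_n}/B$. Adding a sample cannot lower the threshold, so
$-\beta\le\lhat=\lambda_N\le\lambda_{N+1}\le\cdots$, and hence
$0\le a_N\le a_{N+1}\le\cdots\le1$. For $N<n\le2N$ and $j\ge1$,
\[
\E[a_{n-1}^{\,j}]
=\E\Big[\Big(1-\frac{(r_n-\lambda_{n-1})_+}{B}\Big)a_{n-1}^{\,j-1}\Big]
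\le\E\Big[\Big(1-\frac{(r_n-\lambda_n)_+}{B}\Big)a_n^{\,j-1}\Big]
=\Big(1-\frac{N\beta}{nB}\Big)\E[a_n^{\,j-1}].
\]
The first step uses the independence of $r_n$ and $\lambda_{n-1}$. The second
holds because both factors are nonnegative and nondecreasing in the threshold.
The third is Eq.~\eqref{eq:symmetry}. Since $n\le2N$, the final coefficient is at
most $1-\frac\beta{2B}$. Applying this $k$ times, starting from
$\E[a_N^k]=\E[(1-Z/B)^k]$, proves the claim.
\end{proof}

\end{document}
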